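\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}
\usepackage[lined,ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Oset}{\mathbb{O}}
\newcommand{\Uset}{\mathbb{U}}
\newcommand{\PB}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{frontmatter}

\title{On the Number of Linear Programs Needed to Approximate the Cosine Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

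\begin{abstract}
The cosine measure of a positive spanning set is the reciprocal of the largest norm of a vertex of an associated polytope. Hare and Sun search for this vertex by solving linear programs with uniformly random objectives, and suggest that better sampling could improve the method. We study how far such an improvement can go. Consider positive bases of $n+k$ vectors in $\R^n$ and let $V=\binom{n+k}{k}$. For a fixed approximation factor $r>1$ and $k=o(n)$, the worst-case expected number of random linear programs is $V^{1/(r^2-1)+o(1)}$. A beam search lowers the exponent to $1/r^2$, and no method that sees the set only through a linear programming solver of positive tolerance can lower it further. For maximal positive bases, uniform sampling has worst case $\exp((\pi/16+o(1))n/r^4)$ when $r\to\infty$ and $r^4\ln r=o(n)$. This is attained by the $\delta$-shift bases of Hare and Sun. With one vector fewer, the worst case is at least $\exp((n-1)/(5\pi r^2))$.
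\end{abstract}

\begin{highlights}
\item Found the worst-case exponent $1/(r^2-1)$ of the random LP method, for fixed $r>1$ and positive bases of size $n+o(n)$.
\item In the same regime, found the optimal exponent $1/r^2$ over all methods that use only the answers of a finite-precision LP solver.
\item Showed that, for large $r$ with $r^4\ln r=o(n)$, the $\delta$-shift bases are asymptotically the hardest maximal positive bases for the random LP method.
\end{highlights}

\end{frontmatter}

\section{Introduction}

Direct search methods in derivative-free optimization poll the objective along a finite set of directions, which is usually a positive spanning set. Their convergence guarantees depend on the \emph{cosine measure} of this set, which records the widest angular gap left by the directions \cite{KLT}. The value can be computed by enumeration \cite{HJ,Regis21}, but the problem is APX-hard \cite{JM}. Its asymptotic behaviour for Gaussian sets is studied in \cite{FS}.

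Hare and Sun \cite{HS} showed that computing the cosine measure amounts to finding the vertex of a polytope that is furthest from the origin. Their \emph{random LP method} solves linear programs (LPs) over this polytope with uniformly random objectives and keeps the longest solution. They proved that it eventually succeeds with probability one, but gave no rate. In their experiments it outperformed branch-and-bound on sets of at most $2n$ vectors in $\R^n$. As future work, they proposed locating the set size up to which the method is preferable and designing better sampling rules.

The closest earlier bounds concern general convex bodies given by an oracle. Brieden et al.\ \cite{BGKKLS} proved that the best factor to which the largest norm can be approximated in oracle-polynomial time is of order $\sqrt{n/\ln n}$, even with randomization. Their hard instances are not polytopes with at most $2n$ facets, so the lower bound does not cover positive bases. Random objectives have also been used to list the extreme points of a data set \cite{DS} and the vertices of a zonotope \cite{SGC}. Those analyses bound the solid angle of each normal cone, with estimates that are exponential in the dimension. More recently, Gaussian sampling was applied to zonotope containment in \cite{ERRS}. To our knowledge, no sharp rate is known for the random LP method on positive bases.

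We count the LPs needed to approximate, within a factor $r$, the cosine measure of a positive basis of size $n+k$. The natural unit is $V=\binom{n+k}{k}$, the number of subsets inspected by basis enumeration \cite{HJ}. Besides the random LP method, we consider all \emph{LP-based methods}. These may choose objectives adaptively and perform unlimited computation, but they see the set only through a solver with some tolerance $\eta>0$. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering\small
\caption{Worst-case number of LPs on positive bases of size $n+k$. For the random LP method, the LPs are solved exactly and the count is an expectation.\label{tab}}
\begin{tabular}{llll}\toprule
Method & Regime & Number of LPs & Result\\ \midrule
Random LP & $k=o(n)$, $r>1$ fixed & $V^{1/(r^2-1)+o(1)}$ & Thm.~\ref{thm:uniform}\\
Best LP-based & the same, $0<\eta\le 1/n$ & $V^{1/r^2+o(1)}$ & Thm.~\ref{thm:adaptive}\\
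Random LP & $k<n$, $r\ge2$ & $\Theta(1)\cdot V^{\Theta(1/r^2)}$ & Cor.~\ref{cor:order}\\
Best LP-based & $k<n$, $r>1$, $\eta>0$ & at least $\frac13V^{\Omega(1/r^2)}$ & Thm.~\ref{thm:adaptive}\\
Random LP & $k=n$, $r\to\infty$, $r^4\ln r=o(n)$ & $e^{(\pi/16+o(1))n/r^4}$ & Cor.~\ref{cor:max}\\ \bottomrule
\end{tabular}
\end{table}

The first two rows give the exact gain available from better sampling when $k=o(n)$. For $r<\sqrt2$, uniform sampling can require more LPs than there are bases to enumerate, whereas the optimal rule needs fewer for every $r>1$. For example, on minimal positive bases with $r=1.1$, the two counts grow roughly as $n^{4.76}$ and $n^{0.83}$. The other rows reveal a threshold in the size of the set. For the random LP method, the exponent scales as $n/r^2$ with $2n-1$ vectors, but as $n/r^4$ with $2n$ vectors. All lower bounds are unconditional. They do not apply to algorithms that read the vectors themselves, such as branch-and-bound.

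Section~\ref{sec:prelim} fixes notation and the model of computation. Section~\ref{sec:algos} proves the upper bounds and presents the beam search. Section~\ref{sec:sets} constructs hard positive bases, and Section~\ref{sec:sharp} uses them to obtain the sharp exponents. Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Preliminaries}\label{sec:prelim}

We write $e$ for the all-ones vector, $e_i$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean norm, and $\Ball^D$ for the closed unit ball of $\R^D$. For $D\le n$, we identify $\R^D$ with the span of $e_1,\dots,e_D$ in $\R^n$. For a polytope $K$, let
\[
R(K)=\max_{x\in K}\|x\|\qquad\text{and}\qquad h_K(c)=\max_{x\in K}c^\top x .
\]
The function $h_K$ is $R(K)$-Lipschitz. For almost every $c$ the second maximum is attained at a single vertex, denoted $x_K(c)$. The letter $g$ denotes a standard Gaussian vector, and $C_1,C_2,\dots$ are positive absolute constants. Throughout, $n\ge2$, $1\le k\le n$ and $V=\binom{n+k}{k}$. We use the estimates
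\begin{equation}\label{eq:V}
n+1\le V\le 2^{n+k},\qquad k\ln\frac{n+k}{k}\le \ln V\le k+k\ln\frac{n+k}{k}.
\end{equation}

\subsection{Positive Bases and Cosine Measure}

For a finite set $\Sset\subset\R^n$ of unit vectors, define
\[
\cm(\Sset)=\min_{\|u\|=1}\max_{d\in\Sset}d^\top u,\qquad P(\Sset)=\{x: d^\top x\le1\text{ for all }d\in\Sset\}.
\]
The set is \emph{positive spanning} if its nonnegative combinations fill $\R^n$, or equivalently if $P(\Sset)$ is bounded.

\begin{theorem}[{\cite[Section 3]{HS}}]
If $\Sset$ is a finite positive spanning set of unit vectors, then $\cm(\Sset)=1/R(P(\Sset))$.
\end{theorem}

A \emph{positive basis} is a positive spanning set in which no vector is a nonnegative combination of the others. To check the latter condition, it suffices to find for each $d\in\Sset$ a \emph{separator}, that is, a vector whose inner product is positive with $d$ and nonpositive with the rest of $\Sset$. Positive bases have between $n+1$ (\emph{minimal}) and $2n$ (\emph{maximal}) elements. A maximal positive basis of unit vectors has the form $\{\pm d_1,\dots,\pm d_n\}$ for a linear basis $d_1,\dots,d_n$ \cite{Davis,Regis16}. We let $\PB(n,k)$ be the family of positive bases of $\R^n$ with $n+k$ unit vectors.

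A \emph{uniform} minimal positive basis $\Uset$ of $\R^q$ consists of $q+1$ unit vectors with pairwise inner products $-1/q$. It satisfies $P(\Uset)=\conv(-q\Uset)$, so $\cm(\Uset)=1/q$. For $1\le k\le\nu$, split $\R^\nu$ into $k$ orthogonal subspaces whose dimensions differ by at most one, and take a uniform minimal positive basis of each. Their union is the orthogonally structured positive basis of \cite{HJP}. It has $\nu+k$ elements, and we denote it by $\Oset_{\nu,k}$.

\subsection{Counting Linear Programs}

Let $P=P(\Sset)$. Each iteration of the random LP method \cite[Section 4.5]{HS} produces an independent copy of $x_P(g)$, and the method reports the reciprocal of the largest norm seen.

\begin{definition}
For $r\ge1$, the expected number of iterations until the reported value is at most $r\cm(\Sset)$ is
\[
N(\Sset,r)=\frac{1}{\Pr\left[\|x_P(g)\|\ge R(P)/r\right]}.
\]
We put $N(n,k,r)=\sup\{N(\Sset,r):\Sset\in\PB(n,k)\}$.
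\end{definition}

The next definition covers any rule for choosing objectives on the basis of earlier LP solutions.

\begin{definition}\label{def:method}
An \emph{$\eta$-solver} for $\Sset$ maps each objective $c\ne\0$ to a point $\hat x$ for which some vertex $v$ of $P$, called the \emph{underlying vertex}, satisfies
\[
\|\hat x-v\|\le\eta R(P)\qquad\text{and}\qquad c^\top v\ge h_P(c)-\eta R(P)\|c\|.
\]
An \emph{LP-based method} is a randomized procedure that is given $n,k,r,\eta$, makes adaptive calls to a solver, has no other access to $\Sset$, and outputs a number $\gamma$. It \emph{succeeds} if $\cm(\Sset)\le\gamma\le r\cm(\Sset)$. Let $T(n,k,r,\eta)$ be the least $T$ such that some method making at most $T$ calls succeeds with probability at least $2/3$ for every $\Sset\in\PB(n,k)$ and every $\eta$-solver for $\Sset$.
\end{definition}

\subsection{Gaussian Estimates}

Let $\Psi(t)$ be the probability that a standard normal variable exceeds $t$, and put $m(t)=1-2\Psi(t)$. Then $m(t)$ is the expected sign of a normal variable with mean $t$ and variance one. It is odd and satisfies $|m(t)|\le\sqrt{2/\pi}\,|t|$. We collect some standard facts; see \cite{BLM,LT} for background. Part~\ref{g:shift} is the Neyman--Pearson lemma for a Gaussian shift.

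\begin{lemma}\label{lem:gauss}
The following hold.
\begin{enumerate}[label={(\roman*)}]
\item\label{g:tail} For $t\ge0$ we have $C_1e^{-t^2}\le\Psi(t)\le\frac12e^{-t^2/2}$, and $\ln\Psi(t)\sim-t^2/2$ as $t\to\infty$.
\item\label{g:conc} If $f$ is $\Lambda$-Lipschitz and $t\ge0$, then $\Pr[f(g)\ge\E f(g)+t]\le e^{-t^2/(2\Lambda^2)}$.
\item\label{g:shift} If $\|\theta\|=1$, $\tau\ge0$ and $\Pr[g+\tau\theta\in A]\ge\Psi(z)$, then $\Pr[g\in A]\ge\Psi(z+\tau)$.
\item\label{g:slep} (Slepian) If $X,Y$ are jointly normal with arbitrary means, then $\Cov(X,Y)\Cov(\sign X,\sign Y)\ge0$.
\item\label{g:sud} (Sudakov) If $u_1,\dots,u_p$ have pairwise distances at least $1$, then $\E\max_i g^\top u_i\ge C_2\sqrt{\ln p}$.
\item\label{g:hoef} (Hoeffding) If $\sigma$ takes values in $\{\pm1\}$, then $\E e^{s\sigma}\le e^{s\E\sigma+s^2/2}$ for all $s\in\R$.
\end{enumerate}
\end{lemma}

We also need the dual form of Kashin's theorem on Euclidean sections of the cross-polytope.

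\begin{theorem}[\cite{Kashin}]\label{thm:kashin}
For every $M\ge2$ and $D=\lfloor M/2\rfloor$, some linear image $Z$ of $[-1,1]^M$ satisfies $C_3\Ball^D\subseteq Z\subseteq\Ball^D$.
\end{theorem}

\section{Algorithms}\label{sec:algos}

This section contains the upper bounds. Sections~\ref{sec:up-general} and~\ref{sec:up-max} analyze the random LP method, and Section~\ref{sec:beam} gives an adaptive variant with a smaller exponent. The events considered are unchanged when the polytope is dilated, so we rescale it freely in the proofs.

\subsection{Random LPs on Positive Spanning Sets}\label{sec:up-general}

The normal cone of the furthest vertex may be very thin. For an approximation, however, this vertex only has to beat the short vertices.

\begin{theorem}\label{thm:up}
Let $\Sset\subset\R^n$ be a positive spanning set of $n+k$ unit vectors and let $r>1$. Then
\[
N(\Sset,r)\le 2\Big/\Psi\left(\sqrt{\frac{2\ln V}{r^2-1}}\right).
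\]
\end{theorem}

\begin{proof}
Rescale $P=P(\Sset)$ so that a furthest vertex is $r\theta$ with $\|\theta\|=1$. Call a vertex \emph{short} if its norm is less than $1$. Write $g=s\theta+g'$ with $g'\perp\theta$, and put $t=\sqrt{2\ln V}$. For a short vertex $v$ with $a=\theta^\top v$, the variable $v^\top g'$ has variance at most $1-a^2$. Hence
\[
\Pr\left[v^\top g'>t\sqrt{1-a^2}\right]\le\Psi(t)\le\frac1{2V}.
\]
As $P$ has at most $V$ vertices, none of these events occurs with probability at least $1/2$. Independently, $s>t/\sqrt{r^2-1}$ with probability $\Psi(t/\sqrt{r^2-1})$. When both happen, every short vertex satisfies
\[
g^\top(r\theta-v)=s(r-a)-v^\top g'>t\left(\frac{r-a}{\sqrt{r^2-1}}-\sqrt{1-a^2}\right)\ge0,
\]
because $(r-a)^2-(r^2-1)(1-a^2)=(ra-1)^2$. Thus $x_P(g)$ is not short.
\end{proof}

\subsection{Random LPs on Maximal Positive Bases}\label{sec:up-max}

For a maximal positive basis the polytope is a parallelotope, and the dependence on $r$ improves.

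\begin{theorem}\label{thm:upmax}
Let $\Sset\in\PB(n,n)$ and $r\ge2$. Then
\[
N(\Sset,r)\le\frac{1}{\Psi\big(\tau+\sqrt{8\ln r}\big)},\qquad\text{where }\tau=\sqrt{\frac{\pi n}{8}}\left(\frac1{r^2}+\frac2{r^4}\right).
\]
\end{theorem}

The proof rests on a second moment bound for an objective that is tilted towards the furthest vertex. Covariances of Gaussian signs play a similar role in Nesterov's analysis of semidefinite rounding \cite{Nesterov}.

\begin{lemma}\label{lem:moment}
Let $P=\sum_{i=1}^n[-v_i,v_i]$, where $v_1,\dots,v_n$ is a basis of $\R^n$. Suppose $R(P)=1$ and let $\theta$ be a vertex of norm $1$. For $\tau>0$ and $\beta=\tau\sqrt{2/(\pi n)}$,
\[
\E\|x_P(g+\tau\theta)\|^2\ge2\beta(1-\beta).
\]
\end{lemma}

\begin{proof}
After changing signs we may assume $\theta=\sum_iv_i$. Put $a_i=\theta^\top v_i$. Then $\sum_ia_i=1$, and $\|\theta-2v_i\|\le1$ gives $a_i\ge\|v_i\|^2>0$. The LP solution is $x=\sum_i\sigma_iv_i$ with $\sigma_i=\sign(v_i^\top g+\tau a_i)$. Let
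\[
t_i=\frac{\tau a_i}{\|v_i\|},\qquad m_i=\E\sigma_i=m(t_i)\in(0,1),\qquad\mu=\theta^\top\E x=\sum_ia_im_i .
\]
By Lemma~\ref{lem:gauss}~\ref{g:slep}, the off-diagonal terms in the next sum are nonnegative, so
\begin{equation}\label{eq:second}
\E\|x\|^2=\|\E x\|^2+\sum_{i,j}v_i^\top v_j\Cov(\sigma_i,\sigma_j)\ge\mu^2+\sum_i\|v_i\|^2(1-m_i^2).
\end{equation}

For $t\ge0$, the square $[-t,t]^2$ has Gaussian measure $m(t)^2$ and contains the disc of radius $t$. Hence $1-m(t)^2\le e^{-t^2/2}$, and
\[
\frac{d}{dt}\,\frac{m(t)}{\sqrt{1-m(t)^2}}=\frac{\sqrt{2/\pi}\,e^{-t^2/2}}{(1-m(t)^2)^{3/2}}\ge\sqrt{2/\pi}.
\]
Integrating gives $1/t_i\ge\sqrt{2/\pi}\,\sqrt{1-m_i^2}/m_i$. Since $\|v_i\|=\tau a_i/t_i$ and $z\mapsto1/z-z$ is convex on $(0,1)$,
\[
\frac1{\sqrt n}\sum_i\|v_i\|\sqrt{1-m_i^2}\ge\beta\sum_ia_i\left(\frac1{m_i}-m_i\right)\ge\beta\left(\frac1\mu-\mu\right)>0.
\]
Applying the Cauchy--Schwarz inequality in \eqref{eq:second}, we conclude that
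\[
\E\|x\|^2\ge\mu^2+\beta^2\left(\frac1\mu-\mu\right)^2\ge\mu^2+\frac{\beta^2}{\mu^2}-2\beta^2\ge2\beta-2\beta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upmax}]
If $\Sset=\{\pm d_1,\dots,\pm d_n\}$, then $P(\Sset)=\sum_i[-v_i,v_i]$ for the dual basis $v_1,\dots,v_n$. Rescale it to a polytope $P$ with $R(P)=1$, and let $u=r^{-2}\le1/4$. Our choice of $\tau$ gives $\beta=u/2+u^2$. By Lemma~\ref{lem:moment}, the vertex $x=x_P(g+\tau\theta)$ satisfies
\[
\E\|x\|^2\ge u+\tfrac32u^2-2u^3-2u^4\ge u+\tfrac12u^2 .
\]
As $\|x\|\le1$, it follows that $\Pr[\|x\|^2\ge u]\ge u^2/2\ge\Psi(\sqrt{8\ln r})$. Lemma~\ref{lem:gauss}~\ref{g:shift} removes the tilt and gives the result.
\end{proof}

\subsection{Furthest Vertex via Beam Search}\label{sec:beam}

The random LP method discards the optimal values of its LPs. Yet an objective that is well aligned with the furthest vertex has a large optimal value, even when its solution is short. Algorithm~\ref{alg:beam} therefore builds objectives in several random steps and keeps only those with the largest values. The pruning is that of the $M$-algorithm in coding theory \cite{AM}, and related trees of Gaussian vectors appear in nearest neighbour search \cite{ALRW}.

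\begin{algorithm}[ht]\caption{Beam Search over LP Objectives}\label{alg:beam}
\DontPrintSemicolon
\KwIn{An $\eta$-solver for $\Sset$, depth $J$, branching number $L$, width $W$}
$\mathcal C=\{\0\}$\;
\For{$j=1,\dots,J$}{
Replace each $c\in\mathcal C$ by $L$ vectors $c+g$, each with a fresh $g$\;
For each $c\in\mathcal C$, obtain $\hat x$ from the solver and give $c$ the score $c^\top\hat x$\;
If $|\mathcal C|>W$, keep only the $W$ elements of highest score\;
}
\textbf{return} $\gamma=(1+\eta)/\|\hat x^*\|$, where $\hat x^*$ is the longest answer received
\end{algorithm}

\begin{theorem}\label{thm:beam}
Fix $r>1$ and $\eps>0$. Let $n$ be sufficiently large, $1\le k\le n$ and $0\le\eta\le1/n$. There are parameters with $JLW\le V^{1/r^2+\eps}$ for which Algorithm~\ref{alg:beam} succeeds with probability at least $2/3$ on every positive spanning set of $n+k$ unit vectors in $\R^n$. In particular, $T(n,k,r,\eta)\le V^{1/r^2+\eps}$.
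\end{theorem}

\begin{proof}
Choose constants $1<s<r'<r$ and $\zeta>0$ with $1/s^2+2\zeta<1/r^2+\eps$. Set
\[
L=\lceil V^\zeta\rceil,\quad W=\lceil V^{1/s^2+\zeta}\rceil,\quad J=\left\lceil\frac{2}{\zeta(s^2-1)}\right\rceil,\quad b=3+\frac{s}{r'}\sqrt{2\ln L}.
\]
Since $J$ is constant and $V\to\infty$, the bound on $JLW$ holds. Rescale $P$ so that a furthest vertex $\theta$ has norm $1$.

Draw all random vectors in advance, one on each edge of the complete $L$-ary tree of depth $J$. Label each node by the sum of the vectors on its path from the root. The algorithm evaluates a subtree of this tree. Call a node $c$ on level $j$ a \emph{decoy} if $c^\top v\ge j(b-3)$ for some vertex $v$ with $\|v\|<1/r'$. For such a vertex, $c^\top v$ is a centred normal variable with variance at most $j/r'^2$. Hence a given node on level $j$ is a decoy with probability at most
\[
\min\{1,VL^{-js^2}\}\le\big(VL^{-js^2}\big)^{1/s^2}=V^{1/s^2}L^{-j}.
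\]
The expected number of decoys is therefore at most $V^{1/s^2}$ on each level. On level $J$ it is at most $VL^{-J(s^2-1)}\le1/V$.

With probability $1-o(1)$, the following three events all occur.
\begin{enumerate}[label={(\alph*)}]
\item Each level has at most $W$ decoys, and level $J$ has none. This follows from Markov's inequality.
\item Every edge vector has norm at most $n$. There are $e^{O(n)}$ edges by \eqref{eq:V}, and each fails with probability at most $e^{-(n-\sqrt n)^2/2}$ by Lemma~\ref{lem:gauss}~\ref{g:conc}.
\item Some path from the root to level $J$ has $\theta^\top g\ge b$ on every edge. A greedy choice fails with probability at most $Je^{-L\Psi(b)}$, and $L\Psi(b)=L^{1-(s/r')^2+o(1)}\to\infty$.
\end{enumerate}

Assume these events, and suppose that every answer of the solver has an underlying vertex of norm less than $1/r'$. For an evaluated node $c$ on level $j$, (b) gives $\eta\|c\|\le j$. If $v$ is its underlying vertex, then
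\[
c^\top\theta-2j\le c^\top\hat x\le c^\top v+j .
\]
By the right inequality, every node on level $j$ with score at least $j(b-2)$ is a decoy. There are at most $W$ such nodes, so all of them are kept. By the left inequality, the node on the path in (c) has such a score whenever it is evaluated. By induction the whole path is evaluated. Its last node is then a decoy on level $J$, contradicting (a).

Thus $1/r'-\eta\le\|\hat x^*\|\le1+\eta$. For large $n$ this gives $1\le\gamma\le r$, as required.
\end{proof}

\section{Worst-Case Sets}\label{sec:sets}

Sections~\ref{sec:max} and~\ref{sec:pyr} give explicit positive bases of every size on which the random LP method is slow. Section~\ref{sec:limits} develops the limiting constructions needed for the sharp exponents.

\subsection{Maximal Positive Bases}\label{sec:max}

Let $0\le\delta<1/n$ and $B=I-\delta ee^\top$, and let $1/\alpha$ be the common norm of the columns of $B$. The \emph{maximal $\delta$-shift positive basis} of \cite[Section 5.3]{HS} consists of the columns of $\alpha B$ and $-\alpha B$. It was introduced as a benchmark with known cosine measure. We show that it matches Theorem~\ref{thm:upmax}.

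\begin{theorem}\label{thm:shift}
Let $r\ge1$, and let $\Sset$ be the maximal $\delta$-shift positive basis of $\R^n$ with $\delta=\frac1n\big(1-\frac{1}{\sqrt2\,r}\big)$. Then
\[
N(\Sset,r)\ge\frac12\exp\left(\frac{\pi n}{16r^4}\right).
\]
\end{theorem}

\begin{proof}
Put $\lambda=2r^2-1$, so that $B^{-2}=I+(\lambda/n)ee^\top$. The vertices of $P(\Sset)$ are $x=\alpha^{-1}B^{-1}\sigma$ with $\sigma\in\{\pm1\}^n$, and
\[
\alpha^2\|x\|^2=n+\frac\lambda n(e^\top\sigma)^2 .
\]
The largest value is $2r^2n$. Hence an iteration succeeds exactly when $|e^\top\sigma|\ge n/\sqrt\lambda$.

The objective $g$ selects $\sigma=\sign(B^{-1}g)$. The vector $B^{-1}g$ has the same law as $g+z\sqrt{\lambda/n}\,e$, where $z$ is an independent standard normal variable. In this representation the signs are independent given $z$, with mean $m(z\sqrt{\lambda/n})$. Lemma~\ref{lem:gauss}~\ref{g:hoef} and the symmetry of $z$ give
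\begin{align*}
\E\exp(s\,e^\top\sigma)&\le\exp(ns^2/2)\,\E\cosh\big(sn\,m(z\sqrt{\lambda/n})\big)\\
&\le\exp(ns^2/2)\,\E\cosh\big(sz\sqrt{2\lambda n/\pi}\big)=\exp\left(\frac{ns^2}{2}\Big(1+\frac{2\lambda}{\pi}\Big)\right).
\end{align*}
By the Chernoff bound,
\[
\Pr\left[|e^\top\sigma|\ge n/\sqrt\lambda\right]\le2\exp\left(-\frac{\pi n}{2\lambda(\pi+2\lambda)}\right).
\]
Finally, $2\lambda(\pi+2\lambda)\le4(\lambda+1)^2=16r^4$.
\end{proof}

\begin{corollary}\label{cor:max}
If $r\to\infty$ and $r^4\ln r=o(n)$, then
\[
\ln N(n,n,r)=\left(\frac{\pi}{16}+o(1)\right)\frac{n}{r^4},
\]
and the bases of Theorem~\ref{thm:shift} attain this rate.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:upmax} we have $\tau^2\sim\pi n/(8r^4)$ and $\ln r=o(\tau^2)$. Apply Lemma~\ref{lem:gauss}~\ref{g:tail} and Theorem~\ref{thm:shift}.
\end{proof}

\subsection{Minimal and Intermediate Positive Bases}\label{sec:pyr}

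In a parallelotope, a small tilt of the objective moves the solution part of the way towards the furthest vertex. In a pyramid, the solution stays in the base until it jumps to the apex. Pyramids are available at every size below $2n$. For $k=1$, the following sets are rotations of minimal $\delta$-shift bases of \cite[Section 5.2]{HS}.

\begin{theorem}\label{thm:pyr}
Let $1\le k\le n-1$ and $r\ge1$. Put $\Oset=\Oset_{n-1,k}$, $\delta=\cm(\Oset)/(2r)$ and $\omega=\sqrt{1+\delta^2}$. Then
\[
\Sset=\{-e_n\}\cup\{(d+\delta e_n)/\omega:d\in\Oset\}
\]
belongs to $\PB(n,k)$, has cosine measure $\delta/\omega$, and satisfies $N(\Sset,r)\ge V^{C_4/r^2}$. If $k=n-1$, then
\[
N(\Sset,r)\ge\exp\left(\frac{n-1}{5\pi r^2}\right).
\]
\end{theorem}

\begin{proof}
The polytope $Q=P(\Oset)\subset\R^{n-1}$ is a product of $k$ regular simplices. Their dimensions $q_j$ lie in $\{q,q+1\}$, where $q=\lfloor(n-1)/k\rfloor$. Every vertex of $Q$ has norm $A=(\sum_jq_j^2)^{1/2}\ge1$, so $\delta=1/(2rA)\le1/2$. We have
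\[
P(\Sset)=\{(x,t):-1\le t\le\omega/\delta,\ x\in(\omega-\delta t)Q\},
\]
which is bounded. The vector $d$ is a separator for $(d+\delta e_n)/\omega$, and $-e_n$ is its own separator. Thus $\Sset\in\PB(n,k)$.

The apex $(\0,\omega/\delta)$ has norm greater than $2rA$. Every other vertex has squared norm $(\omega+\delta)^2A^2+1<4A^2$. Hence $\cm(\Sset)=\delta/\omega$, and an iteration succeeds only if it returns the apex. For $g=(g',s)$, the apex is optimal exactly when $s-\delta h_Q(g')\ge0$. This function of $g$ is $\sqrt{1+\delta^2A^2}$-Lipschitz and has mean $-\delta w$, where $w=\E h_Q(g')$. Lemma~\ref{lem:gauss}~\ref{g:conc} gives
\[
\ln N(\Sset,r)\ge\frac{\delta^2w^2}{2(1+\delta^2A^2)}=\frac{(w/A)^2}{2(4r^2+1)}\ge\frac{(w/A)^2}{10r^2}.
\]
By Lemma~\ref{lem:gauss}~\ref{g:sud}, $w\ge C_2kq\sqrt{\ln(q+1)}$. Moreover $A\le2q\sqrt k$, and \eqref{eq:V} gives $\ln V\le k+k\ln(q+2)\le4k\ln(q+1)$. This proves the first bound. If $k=n-1$, then $Q$ is a cube and $(w/A)^2=2(n-1)/\pi$.
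\end{proof}

Combining this with Theorem~\ref{thm:up} and Lemma~\ref{lem:gauss}~\ref{g:tail} yields the following.

\begin{corollary}\label{cor:order}
If $1\le k\le n-1$ and $r\ge2$, then $V^{C_4/r^2}\le N(n,k,r)\le C_5V^{3/r^2}$.
\end{corollary}

For example, consider the best factor guaranteed within $n^2$ expected iterations. By Corollary~\ref{cor:order} it has order $(n/\ln n)^{1/2}$ for positive bases of size $2n-1$. By Theorems~\ref{thm:upmax} and~\ref{thm:shift} it has order $(n/\ln n)^{1/4}$ for size $2n$.

\subsection{Limits of Positive Bases}\label{sec:limits}

The polytope of a positive basis is special: every facet is at distance one from the origin, and removing any facet makes it unbounded. We now show that a much wider class of shapes appears in the limit.

\begin{definition}
A polytope $K\subset\R^n$ is \emph{$(n,k)$-approximable} if there are sets $\Sset_\eps\in\PB(n,k)$, defined for all small $\eps>0$, such that $\eps P(\Sset_\eps)\to K$ in the Hausdorff distance as $\eps\to0$.
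\end{definition}

\begin{lemma}\label{lem:limit}
\begin{enumerate}[label={(\roman*)}]
\item\label{l:closed} A polytope that is a Hausdorff limit of $(n,k)$-approximable polytopes is $(n,k)$-approximable.
\item\label{l:max} Suppose that polytopes $K_\eps$ converge to $K$ and that $c$ has a unique maximizer $w$ over $K$. Then the maximizers of $c$ over $K_\eps$ converge to $w$. In particular, every vertex of $K$ is a limit of vertices of $K_\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta_K(\eps)$ be the infimum of the distance from $\eps P(\Sset)$ to $K$ over $\Sset\in\PB(n,k)$. Then $K$ is approximable exactly when $\Delta_K(\eps)\to0$, and $\Delta_K(\eps)$ is $1$-Lipschitz in $K$. This proves~\ref{l:closed}. For~\ref{l:max}, the maximizers are bounded, and each of their cluster points maximizes $c$ over $K$.
\end{proof}

The first construction replaces each facet by several nearly equivalent ones. It is a metric version of the Lawrence lifting \cite[Section 6.6]{Ziegler}, and repeated points play the same role in Shephard's diagrams for positive bases \cite{Shephard}.

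\begin{lemma}\label{lem:lift}
Let $F\subset\R^\nu$ be a $\nu$-dimensional polytope with $\nu+k$ facets, where $2\nu+k\le n$. Every affine image $K\subset\R^\nu$ of $F$ with $\0\in K$ is $(n,k)$-approximable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit}~\ref{l:closed}, we may perturb the affine map so that it is invertible and $\0$ is interior to $K$. Then $K=\{x\in\R^\nu:a_i^\top x\le1,\ 1\le i\le\nu+k\}$. Split the orthogonal complement of $\R^\nu$ into $\nu+k$ orthogonal subspaces $E_i$ of dimensions $q_i\ge1$. Let $\Uset_i$ be a uniform minimal positive basis of $E_i$, and set
\[
\Sset_\eps=\left\{\eps a_i+\sqrt{1-\eps^2\|a_i\|^2}\,u:\ 1\le i\le\nu+k,\ u\in\Uset_i\right\}.
\]
These are $\sum_i(q_i+1)=n+k$ unit vectors, and $u$ is a separator for the vector built from it. A point $x+\sum_iz_i$, with $x\in\R^\nu$ and $z_i\in E_i$, lies in $P(\Sset_\eps)$ exactly when
\[
\sqrt{1-\eps^2\|a_i\|^2}\,\max_{u\in\Uset_i}u^\top z_i\le1-a_i^\top(\eps x)\quad\text{for all }i .
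\]
The maximum is at least $\|z_i\|/q_i$. Hence these inequalities force $\eps x\in K$, and then bound each $z_i$ uniformly for small $\eps$. Conversely, they hold when $\eps x\in K$ and every $z_i=\0$. Thus $\Sset_\eps\in\PB(n,k)$ and $\eps P(\Sset_\eps)\to K$.
\end{proof}

The second construction handles sizes close to $2n$.

\begin{lemma}\label{lem:near}
Let $5\le k\le n-1$ and $M=\lfloor(k-1)/2\rfloor$. If $Z\subset\R^M$ is a linear image of $[-1,1]^M$ and $y\in\R^M$, then $\conv(Z\cup\{y\})$ is $(n,k)$-approximable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit}~\ref{l:closed}, we may assume $Z=\{x:|a_i^\top x|\le1,\ 1\le i\le M\}$ for a basis $a_1,\dots,a_M$. In $\R^M\times\R\times\R^M$, let $\Sset'_\eps$ consist of $(\0,-1,\0)$ and the normalizations of the $4M$ vectors
\[
u_{i,s,s'}=\left(\eps sa_i,\ \sqrt\eps\,(1-sa_i^\top y),\ s'e_i\right),\qquad s,s'\in\{\pm1\}.
\]
The point $(x/\eps,t/\sqrt\eps,z)$ lies in $P(\Sset'_\eps)$ exactly when
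\[
t\ge-\sqrt\eps,\qquad sa_i^\top(x-ty)+t+s'z_i\le\|u_{i,s,s'}\|\quad\text{for all }i,s,s'.
\]
The left sides do not depend on $\eps$, and $\|u_{i,s,s'}\|$ decreases to $1$ as $\eps\to0$. The limiting system is
\[
t\ge0,\qquad|a_i^\top(x-ty)|+|z_i|\le1-t\quad\text{for all }i .
\]
It defines a bounded set whose projection to the $x$ coordinates is $\conv(Z\cup\{y\})$. The solution sets for $\eps>0$ have the same recession cone, so they are compact, and they decrease to this set. Since $\eps P(\Sset'_\eps)$ consists of the points $(x,\sqrt\eps\,t,\eps z)$, it converges to $\conv(Z\cup\{y\})$.

A separator for $(\0,-1,\0)$ is $-(y/\eps,1/\sqrt\eps,\0)$. A separator for $u_{i,s,s'}$ is $(\xi,0,s'e_i)$, where $\eps sa_i^\top\xi=1$ and $a_j^\top\xi=0$ for $j\ne i$. Thus $\Sset'_\eps\in\PB(2M+1,2M)$.

Finally, $1\le k-2M\le n-2M-1$, so we may add a copy of $\Oset_{n-2M-1,\,k-2M}$ in the remaining coordinates. This gives a member of $\PB(n,k)$. Its polytope is the product of $P(\Sset'_\eps)$ with a fixed polytope, so the limit is unchanged.
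\end{proof}

It remains to choose a suitable shape. We want a sum of $k$ small polytopes that contains a ball of the largest possible radius. The vertices of the random sum below form a sparse regression codebook, as used in lossy compression \cite{VST}. We need a bound that holds in every direction.

\begin{lemma}\label{lem:round}
Let $q$ be a sufficiently large integer, $k\ge1$ and $D=\lceil k\ln^2q\rceil$. There is a Minkowski sum $Q$ of $k$ polytopes, each with at most $q+1$ vertices, such that
\[
\rho\Ball^D\subseteq Q\subseteq\Ball^D\qquad\text{with}\qquad D\rho^2=(2+o(1))\,k\ln q .
\]
Here $o(1)$ tends to zero as $q\to\infty$, uniformly in $k$.
\end{lemma}

\begin{proof}
Put $\ell=\ln q$. For independent standard Gaussian vectors $g_{j,a}\in\R^D$, let
\[
Q_0=\frac1{\sqrt k}\sum_{j=1}^k\conv\{\0,g_{j,1},\dots,g_{j,q}\}.
\]
This is the convex hull of $(q+1)^k$ points, each distributed as a standard Gaussian vector times a scalar in $[0,1]$. Let $A=\sqrt D+2\sqrt{k\ell}=(1+o(1))\sqrt D$. By Lemma~\ref{lem:gauss}~\ref{g:conc}, we have $R(Q_0)\le A$ except with probability at most $(q+1)^kq^{-2k}=o(1)$.

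Define $b$ by $q\Psi(b)=\ell^5$, so that $b=(1+o(1))\sqrt{2\ell}$. For a unit vector $c$, call $j$ \emph{bad} if $c^\top g_{j,a}<b$ for all $a$. The indices are bad independently, each with probability at most $e^{-\ell^5}$. So at least $k/\ell$ of them are bad with probability at most $2^ke^{-k\ell^4}$. The unit sphere has a $(1/q)$-net of size at most $(3q)^D=e^{O(k\ell^3)}$. With probability $1-o(1)$, every point of this net has fewer than $k/\ell$ bad indices.

Fix an outcome with both properties. Every summand contains $\0$, and $h_{Q_0}$ is $A$-Lipschitz. Hence every unit vector $c$ satisfies
\[
h_{Q_0}(c)\ge(1-1/\ell)\,b\sqrt k-A/q=(1+o(1))\sqrt{2k\ell}.
\]
Take $Q=Q_0/A$, and let $\rho$ be this lower bound divided by $A$.
\end{proof}

\begin{corollary}\label{cor:round}
Suppose $n/k$ is sufficiently large. There are $D<n$ and a polytope $Q$ with $\rho\Ball^D\subseteq Q\subseteq\Ball^D$ such that the following hold.
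\begin{enumerate}[label={(\roman*)}]
\item As $n/k\to\infty$, we have $\rho\to0$ and $D\rho^2=(2+o(1))\ln V$.
\item Let $Q'\subset\R^{D+1}$ be an affine image of $Q$ and let $y_1,y_2\in\R^{D+1}$. If $K=\conv(Q'\cup\{y_1,y_2\})$ contains $\0$, then $K$ is $(n,k)$-approximable.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:round} with $q=\lfloor n/(4k)\rfloor$. Part (i) follows from \eqref{eq:V}. Let $F$ be the twofold pyramid over a product of $k$ simplices of dimension $q$. It has dimension $\nu=kq+2$ and $k(q+1)+2=\nu+k$ facets. An affine map takes the product onto $Q'$, and it extends to $F$ with arbitrary images of the two apexes. Thus $K$ is an affine image of $F$. For large $n/k$ we have $D+1\le\nu$ and $2\nu+k\le n/2+4+k\le n$, so Lemma~\ref{lem:lift} applies.
\end{proof}

\section{Sharp Exponents}\label{sec:sharp}

We now match the upper bounds of Theorems~\ref{thm:up} and~\ref{thm:beam}. Section~\ref{sec:uniform} treats the random LP method, and Section~\ref{sec:adaptive} treats all LP-based methods.

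\subsection{Uniform Sampling}\label{sec:uniform}

The last inequality in the proof of Theorem~\ref{thm:up} is tight when $a=1/r$. We therefore place the polytope of Corollary~\ref{cor:round} at that height.

\begin{theorem}\label{thm:uniform}
Fix $r>1$. If $n\to\infty$ and $k=o(n)$, then
\[
N(n,k,r)=V^{1/(r^2-1)+o(1)}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:up} and Lemma~\ref{lem:gauss}~\ref{g:tail}. For the lower bound, fix $s>r$ and take $Q$ from Corollary~\ref{cor:round}. The polytope
\[
K=\conv\left(\left(\sqrt{1-s^{-2}}\,Q+s^{-1}e_{D+1}\right)\cup\{\0,se_{D+1}\}\right)
\]
is $(n,k)$-approximable, say by the sets $\Sset_\eps$. We have $R(K)=s$, and every vertex other than $se_{D+1}$ has norm at most $1<s/r$. By Lemma~\ref{lem:limit}~\ref{l:max} and Fatou's lemma,
\[
\limsup_{\eps\to0}\frac1{N(\Sset_\eps,r)}\le\Pr[x_K(g)=se_{D+1}].
\]

Let $g'$ consist of the first $D$ entries of $g$, and let $z$ be the next entry. The event on the right implies $z(s-1/s)\ge\sqrt{1-s^{-2}}\,\rho\|g'\|$, that is, $z\ge\rho\|g'\|/\sqrt{s^2-1}$. Its probability is therefore at most
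\[
\E\exp\left(-\frac{\rho^2\|g'\|^2}{2(s^2-1)}\right)=\left(1+\frac{\rho^2}{s^2-1}\right)^{-D/2}=V^{-1/(s^2-1)+o(1)}.
\]
As $s>r$ was arbitrary, the result follows.
\end{proof}

The random LP method solved all minimal positive bases in the experiments of \cite[Section 6.2]{HS}. The case $k=1$ shows that, in the worst case, its cost on such sets is a power of $n$ whose exponent tends to infinity as $r\to1$.

\subsection{Adaptive Sampling}\label{sec:adaptive}

\begin{theorem}\label{thm:adaptive}
\begin{enumerate}[label={(\roman*)}]
\item Fix $r>1$, and let $n\to\infty$ with $k=o(n)$. Uniformly over $\eta>0$,
\[
T(n,k,r,\eta)\ge V^{1/r^2-o(1)}.
\]
If $0<\eta\le1/n$, then $T(n,k,r,\eta)=V^{1/r^2+o(1)}$.
\item For all $1\le k\le n-1$, $r>1$ and $\eta>0$, we have $T(n,k,r,\eta)\ge\frac13V^{C_6/r^2}$.
\end{enumerate}
\end{theorem}

To prove this, we hide a long vertex in a random direction, as Brieden et al.\ \cite{BGKKLS} do for the Euclidean ball. Section~\ref{sec:limits} allows the argument to be carried out within $\PB(n,k)$.

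\begin{lemma}\label{lem:hide}
Let $Q$ be a polytope with $\rho\Ball^D\subseteq Q\subseteq\Ball^D$, where $\rho>0$. Suppose that $K_y=\conv(Q\cup\{y\})$ is $(n,k)$-approximable for every $y\in\R^D$. Then, for all $r>1$ and $\eta>0$,
\[
T(n,k,r,\eta)\ge\frac13\exp\left(\frac{D\rho^2}{2r^2}\right).
\]
\end{lemma}

\begin{proof}
Fix $s>r$ and let $Y=\{\pm s/\sqrt D\}^D$. Then $R(K_y)=s$ for $y\in Y$, while $K_\0=Q$ has $\rho\le R(K_\0)\le1$. Since $Y$ is finite, Lemma~\ref{lem:limit}~\ref{l:max} provides a single $\eps>0$ and sets $\Sset_y\in\PB(n,k)$, for $y\in Y\cup\{\0\}$, such that the polytopes $P_y=\eps P(\Sset_y)$ satisfy the following.
\begin{enumerate}[label={(\alph*)}]
\item For $y\in Y$ we have $R(P_y)>rR(P_\0)$, that is, $\cm(\Sset_\0)>r\cm(\Sset_y)$.
\item The Hausdorff distance from $P_y$ to $K_y$ is at most $\eta R(P_y)/2$, and each vertex of $K_y$ is within $\eta R(P_y)/2$ of a vertex of $P_y$.
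\end{enumerate}
By (b), we obtain an $\eta$-solver for $\Sset_y$ by answering $c$ with $w/\eps$, where $w$ is any vertex of $K_y$ that maximizes $c$.

We choose these vertices consistently. Let $c'$ be the projection of $c$ onto $\R^D$ if this is nonzero, and let $c'=e_1$ otherwise. Let $w(c)$ be the first vertex of $Q$, in a fixed order, that maximizes $c'$. Say that $c$ \emph{detects} $y$ if $y^\top c'\ge h_Q(c')$. If $c$ does not detect $y$, then $c'$ exposes the same face of $K_y$ as of $Q$. So $w(c)$ is a vertex of $K_y$ that maximizes $c$, and we let the solver for $\Sset_y$ answer $w(c)/\eps$. No objective detects $\0$. For fixed $c$ and uniformly random $y\in Y$, Lemma~\ref{lem:gauss}~\ref{g:hoef} and the Chernoff bound give
\begin{equation}\label{eq:detect}
\Pr[c\text{ detects }y]\le\Pr\left[y^\top c'\ge\rho\|c'\|\right]\le\exp\left(-\frac{D\rho^2}{2s^2}\right).
\end{equation}

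Take a method as in Definition~\ref{def:method} that makes at most $T$ calls. Run it on $\Sset_\0$ and on $\Sset_y$ with the same internal randomness, where $y\in Y$ is uniform and independent of that randomness. Both runs succeed with probability at least $1/3$, and in that case their outputs differ by (a). The runs are identical unless some objective in the run on $\Sset_\0$ detects $y$. These objectives are independent of $y$, so \eqref{eq:detect} yields $T\exp(-D\rho^2/(2s^2))\ge1/3$. Now let $s$ decrease to $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
(i) Apply Lemma~\ref{lem:hide} to the polytope of Corollary~\ref{cor:round}. The matching upper bound is Theorem~\ref{thm:beam}.

(ii) There is a constant $C_7$ such that Corollary~\ref{cor:round} gives $D\rho^2\ge\ln V$ whenever $n/k\ge C_7$. Lemma~\ref{lem:hide} settles this case.

If $n/k<C_7$ and $k\ge5$, take $Q=Z$ from Theorem~\ref{thm:kashin} with $M=\lfloor(k-1)/2\rfloor$. By Lemma~\ref{lem:near}, we may apply Lemma~\ref{lem:hide} with $\rho=C_3$ and $D=\lfloor M/2\rfloor\ge k/8$. This suffices because $\ln V\le(C_7+1)k$.

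In the remaining cases $V$ is bounded, so we may choose $C_6$ with $V^{C_6}\le3$. At least one call is always needed, since Theorem~\ref{thm:pyr} provides members of $\PB(n,k)$ with arbitrarily small cosine measure.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For positive bases of size $n+o(n)$ and a fixed factor $r>1$, the random LP method has worst-case exponent $1/(r^2-1)$. Adaptive sampling improves this to $1/r^2$, which is optimal for methods that use only the answers of a solver with positive tolerance. For such methods, an exponent of order $1/r^2$ is necessary at every size below $2n$. At size $2n$ the random LP method does better, and the $\delta$-shift bases are its asymptotic worst case in the range of Corollary~\ref{cor:max}.

The sets of Sections~\ref{sec:max} and~\ref{sec:pyr} are explicit and can serve directly as benchmarks. The sets behind Section~\ref{sec:sharp} come from a limit in which the cosine measure tends to zero, and we have not quantified how small it must be. Theorem~\ref{thm:adaptive} makes no claim about exact solvers or about methods that inspect the constraints.

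Several questions remain. The sharp exponents are unknown when $k$ is a fixed fraction of $n$, as is the best LP-based method for maximal positive bases. It would also be useful to know whether the bounds of Section~\ref{sec:sharp} persist for well-conditioned sets, and how Algorithm~\ref{alg:beam} performs on the test collection of \cite{HS}.

\end{document}
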